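\documentclass[a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$}

\title{\bf Exact almost sure behavior of kernel estimators of the poverty index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We study the Riemann sum kernel estimators of the Foster, Greer and Thorbecke index $P(z,\alpha)$, with or without bias reduction. Their uniform almost sure consistency is known for bounded $z$, regular densities and bandwidths such that $nh^2/\log\log n\to\infty$. We prove it for every density and every sequence $h_n\to0$, uniformly over all $z>0$ and $\alpha\ge0$. For arbitrary sets of bandwidths tending to zero, we give a necessary and sufficient condition for uniform consistency. For bounded $z$ we also find the exact almost sure rate of the centered estimator, with its constant. This law needs no regularity of the density or of the bandwidth sequence. For polynomial bandwidths the rate is $\sqrt{\log n/n}$, unless the integer translates of the kernel sum to one. Finally, we correct the asymptotic variance.

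\medskip
\noindent\textbf{Key words and expressions:} poverty line, bias reduced kernel, uniform in bandwidth consistency, law of the iterated logarithm, law of the logarithm, asymptotic variance.

\section{Introduction and definition of the estimator}

Let $X_1,X_2,\dots$ be independent positive incomes with distribution function $F$ and density $f$, and let $F_n$ be the empirical distribution function. For a poverty line $z>0$ and an aversion $\alpha\ge0$, the index of Foster, Greer and Thorbecke \cite{FGT} is
\[
P(z,\alpha)=\int g_{z,\alpha}\,dF,\qquad g_{z,\alpha}(x)=\Big(1-\frac xz\Big)^{\alpha}\chi_{[0,z]}(x),
\]
where $\chi$ denotes an indicator and $0^0=1$. Its empirical estimator is $\int g_{z,\alpha}\,dF_n$.

Dia \cite{Dia} replaced $f$ by a kernel estimator with bandwidth $h$, and the integral by a Riemann sum of mesh $h$. He studied uniform almost sure and mean square consistency for $\alpha=0$ and $\alpha\ge1$. The range $0<\alpha<1$ was treated by Ciss, Dia and Diakhaby \cite{CDDi}, and asymptotic normality in that range by Ciss and Diakhaby \cite{CD}. A version with locally adaptive bandwidths, which we do not consider, appears in \cite{BCD}. Ciss, Deme and Dhaker \cite{CDD} introduced a bias reduced version. We treat the estimators of \cite{Dia,CDDi,CDD} together by setting, for $0<h\le1$,
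\begin{equation}\label{est}
P_{n,h}(z,\alpha)=\frac1n\sum_{j=1}^n\sum_{i=0}^{[z/h]}\Big(1-\frac{ih}z\Big)^{\alpha}(K+h^2K_1)\Big(\frac{ih-X_j}h\Big),
\end{equation}
where $[\,\cdot\,]$ is the integer part. Dia's estimator has $K_1=0$. The estimator $P_{n,b}$ of \cite{CDD} has $K_1=-\frac12\big(\int u^2K(u)\,du\big)K''$.

The main result of \cite{CDD} (Theorems 1 and 2 there) is that $\sup_{z\le M}|P_{n,h}(z,\alpha)-P(z,\alpha)|\to0$ almost surely, for fixed $M$ and fixed $\alpha\in\{0\}\cup[1,\infty)$. It assumes that $f$ is bounded, that $f$ is uniformly continuous or has integrable derivatives $f',f''$, and that $nh^2/\log\log n\to\infty$. The last condition comes from a bound of order $h^{-1}\sqrt{\log\log n/n}$ on the random error. We remove these restrictions and determine the true size of that error. We know of no earlier exact rate or necessary condition for \eqref{est}.

\medskip
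Nothing is assumed about $f$ unless stated. The hypotheses on the kernels are the following.
\begin{enumerate}
\item[$(\mathbf A_1)$] $K$ and $K_1$ are integrable and of bounded variation, $K$ is left continuous, and $\int K=1$.
\item[$(\mathbf A_2)$] $\int|u|\,|dK|(u)<\infty$.
\end{enumerate}
Hypothesis $\mathbf A_1$ holds in the setting of \cite{CDD} and is \emph{in force throughout}. Hypothesis $\mathbf A_2$ is used only for the exact rate. It holds as soon as $K$ is monotone near $+\infty$ and near $-\infty$, hence for the Gaussian kernel and for compactly supported kernels.

Since the mesh equals the bandwidth, the total weight that the grid gives to an observation need not tend to one. This weight is described by
\begin{equation}\label{tau}
S(u)=\sum_{i\in\mathbb Z}K(i-u),\qquad
\tau^2=\int_0^1(S(u)-1)^2\,du=\sum_{k\ne0}\Big|\int K(u)e^{2\pi\mathrm iku}\,du\Big|^2 .
\end{equation}
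The function $S$ is right continuous and $1$-periodic with mean one, and the last equality is Parseval's identity. Thus $\tau=0$ means $S\equiv1$, the partition of unity condition familiar from spline approximation.

\section{Main results}

Let $H_n\subset(0,1]$ be nonempty deterministic sets of bandwidths with $\sup H_n\to0$. For $2^k\le n<2^{k+1}$, put
\[
J_k=\big\{[1/h]:\ h\in H_m,\ 2^k\le m<2^{k+1}\big\},\qquad N_n=\#J_k\in[1,\infty].
\]
An ordinary bandwidth sequence corresponds to $H_n=\{h_n\}$, and then $N_n\le n$. Statements about uncountable suprema hold almost surely in the sense that they hold on an event of probability one.

\subsection{Uniform almost sure consistency, exact rate and behavior of the bias}

\begin{theo}\rm\label{t1}
The convergence
\begin{equation}\label{cons}
\sup_{h\in H_n}\ \sup_{z>0,\ \alpha\ge0}|P_{n,h}(z,\alpha)-P(z,\alpha)|\longrightarrow0\quad\text{a.s.}
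\end{equation}
holds if and only if $\tau=0$ or $\log N_n=o(n)$. In particular, it holds for $H_n=\{h_n\}$ whenever $h_n\to0$.

If neither condition is satisfied, then for each $(z,\alpha)$ with $F(z)>0$,
\[
\limsup_{n\to\infty}\ \sup_{h\in H_n}|P_{n,h}(z,\alpha)-P(z,\alpha)|>0\quad\text{a.s.}
\]
\end{theo}

For example, \eqref{cons} covers every data driven bandwidth that eventually lies in a deterministic interval $[a_n,b_n]$ with $b_n\to0$ and $\log(1/a_n)=o(n)$.

To state the rate, define $\sigma=\sigma(z,\alpha)\ge0$ and $\rho=\rho(z,\alpha)\ge0$ by
\[
\sigma^2=P(z,2\alpha)-P(z,\alpha)^2,\qquad \rho^2=\tau^2P(z,2\alpha),
\]
and for $0\le\kappa\le1$ let
\[
\gamma(\kappa;z,\alpha)=
\begin{cases}
\sqrt{\sigma^2+\rho^2}&\text{if }\sigma^2\le\kappa(\sigma^2+\rho^2),\\[2pt]
\sigma\sqrt\kappa+\rho\sqrt{1-\kappa}&\text{otherwise.}
\end{cases}
\]
When $N_n$ is finite and $n\ge4$, put
\[
\Lambda_n=\log\log n+\log N_n,\qquad \kappa_n=\frac{\log\log n}{\Lambda_n}.
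\]

\begin{theo}\rm\label{t2}
Suppose that $\mathbf A_2$ holds. Let $M<\infty$, and let $I$ be any subset of $(0,M]\times[0,\infty)$ containing a point with $F(z)>0$. Put
\[
D_n=\sup_{h\in H_n}\sup_{(z,\alpha)\in I}|P_{n,h}(z,\alpha)-\E P_{n,h}(z,\alpha)|,\qquad
\Gamma(\kappa)=\sup_{(z,\alpha)\in I}\gamma(\kappa;z,\alpha).
\]
\begin{enumerate}
\item If $\tau=0$, then $\displaystyle\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,D_n=\sup_I\sigma$ almost surely.
\item If $\tau>0$ and $\log N_n=o(n)$, then
\[
\limsup_{n\to\infty}\frac{D_n}{\Gamma(\kappa_n)\sqrt{2\Lambda_n/n}}=1\quad\text{almost surely.}
\]
\end{enumerate}
\end{theo}

By Theorem \ref{t1}, these two cases exhaust the sequences $(H_n)$ for which the estimator is uniformly consistent.

\begin{rem}\rm
Several features of these results have precedents in other problems. Uniformity in the bandwidth is meant as in Einmahl and Mason \cite{EM}. The condition $\log N_n=o(n)$ parallels the condition $\log T_n=o(n)$ of Cs\"org\H o and Totik \cite{CT} for the empirical characteristic function on $[-T_n,T_n]$. Normalizations between $\log\log n$ and $\log n$ occur for delayed sums \cite{GJS}. The two branches of $\gamma$ come from a constrained maximum of the kind met in Derrida's generalized random energy model \cite{Der}. Our lower bound adapts two classical devices of information theory: a change of measure with disjoint decoding sets, and the use of concentration to enlarge a subexponentially small probability.
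\end{rem}

The proofs rest on four lemmas, for which we need some notation. Write
\[
\nu_n(\varphi)=\sum_{j=1}^n\Big(\varphi(X_j)-\int\varphi\,dF\Big),\qquad S_t(x)=S(tx),\qquad \psi_t=S_t-1,
\]
and let $\sd(\varphi)$ be the standard deviation of $\varphi(X_1)$. With $V$ denoting total variation, put $B=\|K\|_1+V(K)+\|K_1\|_1+V(K_1)$.

Let $\G$ be the class of mixtures $g=\int\chi_{[0,y]}\,\mu(dy)$, where $\mu$ is a probability on $(0,\infty)$. Let $\G_M$ be the subclass for which $\mu$ is carried by $(0,M]$. Then $g_{z,\alpha}\in\G_z$: take the point mass at $z$ if $\alpha=0$, and the density $\frac\alpha z(1-y/z)^{\alpha-1}$ on $(0,z)$ otherwise. If $g\in\G$, then $g^2\in\G$ and $g\chi_{[0,M]}\in\G_M$. Finally, put
\[
W_hg(x)=\sum_{i\ge0}g(ih)(K+h^2K_1)(i-x/h),\qquad\text{so that}\qquad P_{n,h}(z,\alpha)=\int W_hg_{z,\alpha}\,dF_n .
\]

\begin{lem}\rm\label{l1}
We have $|W_hg|\le B$ and $|S|\le B$, and the following statements hold uniformly in $g\in\G$.
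\begin{enumerate}
\item[(a)] $\int|W_hg-gS_{1/h}|\,dF\to0$ as $h\to0$, and $\sup_{h\in H_n}\int|W_hg-gS_{1/h}|\,dF_n\to0$ almost surely.
\item[(b)] $\int g\psi_t\,dF\to0$ and $\int g\psi_t^2\,dF\to\tau^2\int g\,dF$ as $t\to\infty$.
\item[(c)] The bias $\int(W_hg-g)\,dF$ tends to $0$ with $h$. It is $O(h)$ if $f$ has bounded variation and $\int|uK(u)|\,du<\infty$.
\end{enumerate}
\end{lem}

\begin{lem}\rm\label{l2}
Under $\mathbf A_2$, almost surely and uniformly in $g\in\G_M$ and $h\in H_n$,
\[
\nu_n(W_hg)=\nu_n(gS_{1/h})+o\big(\sqrt{n\log\log n}\big),\qquad
|\nu_n(g)|\le(\sd(g)+o(1))\sqrt{2n\log\log n}.
\]
\end{lem}

\begin{lem}\rm\label{l3}
Suppose that $\log N_n=o(n)$. Put $L_k=\Lambda_{2^k}$ and
\[
\mathcal U_k=\{g\cdot(\theta+\psi_t):\ g\in\G_M,\ 0\le\theta\le1,\ [t]\in J_k\}.
\]
Fix $c>0$ and deterministic integers $p_k\ge0$. Almost surely, uniformly in $\varphi\in\mathcal U_k$ as $k\to\infty$,
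\begin{align}
\max_{0\le i\le c2^k}|\nu_{p_k+i}(\varphi)-\nu_{p_k}(\varphi)|&\le(\sd(\varphi)+o(1))\sqrt{2c\,2^kL_k},\label{inc}\\
\max_{2^k\le n<2^{k+1}}\frac{|\nu_n(\varphi)|}{\sqrt{2n\Lambda_n}}&\le\sd(\varphi)+o(1).\label{up}
\end{align}
\end{lem}

\begin{lem}\rm\label{l4}
Let $\tau>0$ and $g=g_{z,\alpha}$ with $F(z)>0$. Consider a sequence of triples $(m,L,T)$, where $m$ is a positive integer, $L>0$, and $T\subset[1,\infty)$ is a nonempty finite set whose elements have distinct integer parts. Suppose that along this sequence
\[
L\to\infty,\qquad L/m\to0,\qquad \min T\to\infty,\qquad L^{-1}\log\#T\to1-\kappa,
\]
with $\kappa\in[0,1]$. Put $Z=\max_{t\in T}\nu_m(gS_t)/\sqrt{2mL}$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then $\liminf L^{-1}\log\Pp\big(Z\ge\gamma(\kappa;z,\alpha)-\eps\big)>-\kappa$.
\item[(b)] If $\kappa=0$, so that $\gamma(\kappa;z,\alpha)=\rho$, then $\liminf\E Z\ge\rho$ and $\Pp(Z\ge\rho-\eps)\to1$.
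\end{enumerate}
\end{lem}

Theorem \ref{t2} and the bias bound give the exact size of the total error for small bandwidths.

\begin{cor}\rm\label{c1}
Suppose that $\mathbf A_2$ holds, $\tau>0$, $\int|uK(u)|\,du<\infty$, and $f$ has bounded variation. Let $h_n=n^{-\beta}(\log n)^{-c}$ with $\beta\ge1/2$ and $c\ge0$. If $F(M)>0$, then for every $\alpha\ge0$,
\[
\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup_{0<z\le M}|P_{n,h_n}(z,\alpha)-P(z,\alpha)|
=\tau\sqrt{2\min(\beta,1)\,P(M,2\alpha)}\quad\text{a.s.}
\]
\end{cor}

This includes the bandwidth $(n\log n)^{-1/2}$, which is used in the simulations of \cite{CDD} but does not satisfy $nh^2/\log\log n\to\infty$.

\subsection{Uniform mean square consistency}

\begin{theo}\rm\label{t3}
For every sequence $h=h_n\to0$:
\begin{enumerate}
\item $n\operatorname{Var}P_{n,h}(z,\alpha)\to\sigma^2+\rho^2=(1+\tau^2)P(z,2\alpha)-P(z,\alpha)^2$, uniformly in $z>0$ and $\alpha\ge0$;
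\item for each $(z,\alpha)$, $\sqrt n\,(P_{n,h}-\E P_{n,h})(z,\alpha)$ converges in law to $\mathcal N(0,\sigma^2+\rho^2)$;
\item $\E\sup_{z>0,\,\alpha\ge0}|P_{n,h}(z,\alpha)-P(z,\alpha)|^2\to0$.
\end{enumerate}
\end{theo}

\begin{rem}\rm
Theorems 3 and 4 of \cite{CDD} state the limiting variance with $\int K^2$ in place of $1+\tau^2$. That formula fails for the Gaussian kernel used there: for $\alpha=0$ it is negative once $F(z)>1/(2\sqrt\pi)$. In fact
\[
1+\tau^2=\int_0^1S^2=\sum_{k\in\mathbb Z}\int K(u)K(u+k)\,du,
\]
and the terms $k\ne0$ cannot be dropped. The empirical estimator has variance $\sigma^2/n$, so \eqref{est} never has a smaller asymptotic variance. When $F(z)>0$, the two agree exactly when $\tau=0$.
\end{rem}

\section{Study of usual kernels and bandwidths}\label{ex}

The quantities above can be computed exactly. The uniform kernel $\chi_{(-1/2,1/2]}$ and the triangular kernel $(1-|u|)_+$ have $\tau=0$. For the Epanechnikov kernel $\frac34(1-u^2)_+$ we have $S(u)=\frac34+\frac32u(1-u)$ on $[0,1]$, so $\tau^2=1/80$. For the standard Gaussian kernel, $\tau^2=2\sum_{k\ge1}e^{-4\pi^2k^2}\approx1.4\cdot10^{-17}$. In this last case the effect of $\tau$ is negligible at realistic sample sizes.

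Let $h_n=n^{-\beta}(\log n)^{-c}$ with $\beta,c\ge0$ not both zero. On the dyadic block containing $n$, the increments of $1/h_m$ are positive and have a common order $d_n$. It is $d_n=1/(nh_n)$ if $\beta>0$, and $d_n=(\log n)^{c-1}/n$ if $\beta=0$. These values of $1/h_m$ span a length $O(nd_n)$, and a unit interval contains $O(1+1/d_n)$ of them. Hence $N_n\asymp1+n\min(1,d_n)$, and
\begin{equation}\label{count}
\Lambda_n\sim\min(\beta,1)\log n\quad(\beta>0),\qquad \Lambda_n\sim\max(1,c)\log\log n\quad(\beta=0).
\end{equation}
For $\tau>0$ and a single point $(z,\alpha)$ with $\sigma>0$, Theorem \ref{t2} gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline\hline
Bandwidths&$\ell_n$&$\limsup D_n\sqrt{n/(2\ell_n)}$\\
\hline
$h_n=2^{-[\log_2n]}$&$\log\log n$&$\sqrt{\sigma^2+\rho^2}$\\
$h_n=(\log n)^{-c}$, \ $0<c\le1+\rho^2/\sigma^2$&$\log\log n$&$\sqrt{\max(1,c)(\sigma^2+\rho^2)}$\\
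$h_n=(\log n)^{-c}$, \ $c>1+\rho^2/\sigma^2$&$\log\log n$&$\sigma+\rho\sqrt{c-1}$\\
$h_n=n^{-\beta}$, \ $\beta>0$&$\log n$&$\rho\sqrt{\min(\beta,1)}$\\
$H_n=[n^{-\beta},n^{-\beta'}]$, \ $0<\beta'<\beta$&$\log n$&$\rho\sqrt\beta$\\
\hline\hline
\end{tabular}
\end{center}
The bandwidths $1/n$ and $2^{-[\log_2n]}$ differ by a factor less than two, yet they give different rates. What matters is the number of different grids used while the sample size doubles.

\section{Details of the proofs}

\subsection{Decomposition of the estimator and tools}

We have $\sup_{[i,i+1]}|K|\le\int_i^{i+1}|K|+V(K;[i,i+1])$, and likewise for $K_1$. Summing over $i$ gives
\[
\sum_{i\in\mathbb Z}(|K|+|K_1|)(i-u)\le B,\qquad
\omega(d):=\sup_u\sum_{i:\,|i-u|\ge d}|K(i-u)|\longrightarrow0\quad(d\to\infty).
\]
So the series $S$ converges locally uniformly, and it has the properties stated after \eqref{tau}. Moreover $|S|\le B$, $V(S;[0,1])\le B$ and $|W_hg|\le B$. Define $R_hg$ by
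\begin{equation}\label{dec}
W_hg=gS_{1/h}+R_hg+h^2U_hg,\qquad U_hg(x)=\sum_{i\ge0}g(ih)K_1(i-x/h).
\end{equation}
Here $|U_hg|\le B$. For $g=\chi_{[0,y]}$, with $u=x/h$ and $s=y/h$,
\begin{equation}\label{rem}
R_hg(x)=
\begin{cases}
-\sum_{i<0}K(i-u)-\sum_{i>s}K(i-u),&0<u\le s,\\[2pt]
\sum_{0\le i\le s}K(i-u),&u>s.
\end{cases}
\end{equation}
All terms of \eqref{dec} commute with mixtures. Bounds on their integrals, suprema or variations therefore pass from indicators to $\G$, or to $\G_M$ if they hold for $y\le M$. In particular $|R_hg|\le B$.

In each of the three sums in \eqref{rem}, number the terms $j=0,1,\dots$, starting with the index nearest to the range of $u$. The $j$th term then has $|i-u|\ge j$ throughout that range. Summing over $j$, and allowing for a jump at $u=s$, we obtain for every $g\in\G$
\begin{equation}\label{remb}
\int_0^\infty|R_hg|\,dx\le3h\int(1+|v|)|K(v)|\,dv,\qquad
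V(R_hg)\le2B+3\int(1+|v|)\,|dK|(v).
\end{equation}

Next, $\gamma$ has two variational expressions:
\begin{equation}\label{dual}
\gamma(\kappa;z,\alpha)=\max_{\substack{a,b\ge0,\ a^2\le\kappa\\ a^2+b^2\le1}}(\sigma a+\rho b)
=\min_{0\le\theta\le1}\Big\{(1-\theta)\sigma\sqrt\kappa+\sqrt{\theta^2\sigma^2+\rho^2}\Big\}.
\end{equation}
Indeed, the maximum is at most the minimum by the Cauchy--Schwarz inequality. In the first branch of $\gamma$, both expressions take the value $\gamma$ at $\theta=1$ and the unit vector $(a,b)$ proportional to $(\sigma,\rho)$; the case $\sigma=\rho=0$ is trivial. In the second branch, take $(a,b)=(\sqrt\kappa,\sqrt{1-\kappa})$ and $\theta=\rho\sqrt\kappa/(\sigma\sqrt{1-\kappa})$. Since $\sigma\le1$, it follows that
\begin{equation}\label{lip}
\rho\le\gamma\le\sqrt{1+\tau^2},\qquad|\gamma(\kappa;z,\alpha)-\gamma(\kappa';z,\alpha)|\le|\sqrt\kappa-\sqrt{\kappa'}|.
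\end{equation}

Besides classical limit theorems and Bernstein's inequality, we use four published results.
\begin{enumerate}
\item[(T1)] \emph{Finkelstein's law} \cite{Fin}. Almost surely, $\sqrt{n/(2\log\log n)}\,(F_n-F)$ is relatively compact in the uniform norm. Its limit points are the functions $x\mapsto\int_0^x\phi\,dF$ with $\int\phi\,dF=0$ and $\int\phi^2dF\le1$.

\item[(T2)] \emph{Entropy bounds} \cite[Theorems 2.6.7 and 2.14.1]{VW}. A pointwise totally ordered class of functions bounded by $A$ has nested subgraphs. Its $L_2(Q)$ covering numbers at radius $\eps<1$ are therefore at most $(C/\eps)^2$ for every probability $Q$, with $C=C(A)$. If a class bounded by $A$ has covering numbers at most $(C/\eps)^d$ for all $Q$, then $\E\sup|\nu_n|\le C'\sqrt n$ over this class, with $C'=C'(A,C,d)$.

\item[(T3)] \emph{Bousquet's inequality} \cite{Bou}, in maximal form \cite[Theorem 3.3.9]{GN}. For a class of centered functions bounded by $A$ with variances at most $1$, put $Z_i=\sup|\nu_i|$. For $x>0$,
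\[
\Pp\Big(\max_{i\le n}Z_i\ge\E Z_n+\sqrt{2x(n+2A\,\E Z_n)}+Ax/3\Big)\le e^{-x}.
\]

\item[(T4)] \emph{McDiarmid's inequality} \cite{McD}. Let $Z$ be a function of $n$ independent variables that changes by at most $d$ when one of them is changed. Then $\Pp(|Z-\E Z|\ge x)\le2\exp(-2x^2/(nd^2))$.
\end{enumerate}
The classes to which we apply the probabilistic bounds (T2) and (T3) have countable subclasses that are dense for bounded pointwise convergence. To see this, approximate $t$ and $y$ from the right, and use finite mixtures with rational weights and rational $\theta$. The measurability requirements of these results are therefore met.

\subsection{Proofs of main results}

\subsubsection*{Proof of Lemma \ref{l1}}
The bounds by $B$ were shown above. For the rest it suffices to take $g=\chi_{[0,y]}$.

(a) By \eqref{rem},
\[
|R_hg(x)|\le\omega(h^{-1/2})+B\,\chi\{x\le\sqrt h\ \text{ or }\ |x-y|\le\sqrt h\}.
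\]
Since $F$ is uniformly continuous, the $F$-measure of these two intervals tends to $0$ uniformly in $y$. Their $F_n$-measure exceeds it by at most $4\|F_n-F\|_\infty$. We conclude with \eqref{dec} and the Glivenko--Cantelli theorem.

(b) This is a uniform version of Fej\'er's lemma. A bounded $1$-periodic function $\phi$ with mean zero has a bounded primitive. So, for a compactly supported step function $f_0$, we have $\int_0^y\phi(tx)f_0(x)\,dx=O(1/t)$ uniformly in $y$. Replacing $f_0$ by $f$ changes the integral by at most $\|\phi\|_\infty\|f-f_0\|_1$, which can be made arbitrarily small. Apply this to $\phi=S-1$ and $\phi=(S-1)^2-\tau^2$.

(c) The convergence follows from (a) and (b). If $f$ has bounded variation, integration by parts gives
\[
\Big|\int_0^y\psi_{1/h}\,f\,dx\Big|\le h(B+1)\big(V(f)+2\|f\|_\infty\big).
\]
The other two terms of \eqref{dec} contribute $O(h)$, by \eqref{remb} and the boundedness of $f$. \fin

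\subsubsection*{Proof of Lemma \ref{l2}}
By (T1), almost surely we can write $\nu_n/\sqrt{2n\log\log n}=\phi_n\,dF+e_n$. Here $\phi_n$ is as in (T1), and $e_n$ is a signed measure of total mass zero whose distribution function is bounded by some $\eps_n\to0$. Integration by parts gives $|\int\varphi\,de_n|\le\eps_nV(\varphi)$. Hence, simultaneously for all $\varphi$ of bounded variation,
\begin{equation}\label{fk}
|\nu_n(\varphi)|\le\big(\sd(\varphi)+\eps_nV(\varphi)\big)\sqrt{2n\log\log n}.
\end{equation}
Taking $\varphi=g$ proves the second assertion.

For the first, take $\varphi=R_hg+h^2U_hg$. These functions are uniformly bounded, so $\sd(\varphi)\to0$ uniformly by Lemma \ref{l1}(a). Their variations are uniformly bounded, by \eqref{remb}, $\mathbf A_2$ and the inequality $V(h^2U_hg)\le h^2(M/h+1)V(K_1)$. \fin

\subsubsection*{Proof of Lemma \ref{l3}}
For an integer $l\ge1$, let $\mathcal F_l$ consist of the functions $g\cdot(\theta+\psi_t)$ with $g\in\G_M$, $0\le\theta\le1$ and $l\le t<l+1$. They are bounded by $B+1$. We first show that
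\begin{equation}\label{ent}
\E\sup_{\mathcal F_l}|\nu_n|\le C\sqrt n,
\end{equation}
with $C$ depending only on $B$ and $M$.

Since $g\cdot(\theta+\psi_t)=gS_t-(1-\theta)g$ and $g$ is a mixture, it is enough to treat the classes $\{\chi_{[0,y]}\}$ and $\{\chi_{[0,y]}S_t\}$, where $y\le M$ and $l\le t<l+1$. The first is totally ordered. For the second, put
\[
v_t(x)=V(S;[lx,tx])\le(M+1)B,\qquad 0<x\le M.
\]
Both $v_t(x)$ and $v_t(x)-S_t(x)$ are nondecreasing in $t$. The identity $\chi_{[0,y]}S_t=\chi_{[0,y]}\big(v_t-(v_t-S_t)\big)$ thus expresses the second class through three bounded totally ordered classes. Its covering numbers are at most $(C/\eps)^6$, uniformly in $l$, and (T2) gives \eqref{ent}.

Fix $\delta>0$. Apply (T3) to the functions $(\varphi-\int\varphi\,dF)/(\sd(\varphi)+\delta)$, $\varphi\in\mathcal F_l$, with $n=[c2^k]$, $A=2(B+1)/\delta$ and $x=(1+\delta)L_k$. We have $\E Z_n\le C\sqrt n/\delta$, $L_k\to\infty$ and $L_k=o(2^k)$. So the threshold in (T3) is $(\sqrt{1+\delta}+o(1))\sqrt{2nL_k}$, uniformly in $l$. For large $k$, a union bound over $l\in J_k$ shows that
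\[
\max_{i\le c2^k}|\nu_{p_k+i}(\varphi)-\nu_{p_k}(\varphi)|\le(1+\delta)(\sd(\varphi)+\delta)\sqrt{2c\,2^kL_k}
\quad\text{for all }\varphi\in\mathcal U_k,
\]
except with probability at most $\#J_k\,e^{-(1+\delta)L_k}\le(k\log2)^{-1-\delta}$. This is summable. The Borel--Cantelli lemma, with $\delta\downarrow0$ along a sequence, gives \eqref{inc}.

For \eqref{up}, fix an integer $q$ and use \eqref{inc} with $p_k=0$ and $c=1+j/q$, $1\le j\le q$. Each $n\in[2^k,2^{k+1})$ satisfies $n\le c2^k\le(1+1/q)n$ for one of these $c$, and $L_k\le\Lambda_n$. Let $q\to\infty$. \fin

\subsubsection*{Proof of Lemma \ref{l4}}
\emph{Step 1: each frequency is correlated with boundedly many others.} We claim that for each $\delta>0$ there is $D<\infty$ such that, for every $t\ge1$, the set
\begin{equation}\label{bad}
\Big\{s\ge1:\ \Big|\int g^2\psi_s\psi_t\,dF\Big|>\delta\Big\}
\end{equation}
meets at most $D$ intervals $[l,l+1)$, $l\in\mathbb Z$.

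Put $w=g^2f$, and let $q(u)=\sum_{0<|j|\le d}c_je^{2\pi\mathrm iju}$ be a Fej\'er mean of $S-1$. Then $|q|\le B+1$. If $w_0$ is bounded and supported in $[0,A]$, then for all $t\ge1$,
\[
\int w(x)|\psi_t(x)-q(tx)|\,dx\le2(B+1)\|w-w_0\|_1+(A+1)\|w_0\|_\infty\int_0^1|S-1-q|.
\]
Choose first $w_0$ and then $q$ so that the right side is at most $\delta/(4B+4)$. For all $s,t\ge1$, the integral in \eqref{bad} is then within $\delta/2$ of
\[
\sum_{0<|j|,|j'|\le d}c_jc_{j'}\int w(x)e^{2\pi\mathrm i(js+j't)x}\,dx .
\]
By the Riemann--Lebesgue lemma there is $R$ such that this sum has modulus at most $\delta/2$ whenever all the numbers $|js+j't|$ exceed $R$. So \eqref{bad} lies in a union of $4d^2$ intervals of length at most $2R$. This proves the claim.

\medskip\noindent
\emph{Step 2: change of measure.} Fix $a\ge0$ and $b>0$, with $a=0$ if $\sigma=0$. We prove that for every $\eps>0$,
\begin{equation}\label{core}
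\liminf\frac1L\log\Pp(Z\ge\sigma a+\rho b-\eps)\ge-a^2-b^2+\min(b^2,1-\kappa).
\end{equation}
Note that $\rho>0$. Put
\[
\xi=\frac{g-\int g\,dF}\sigma\quad(\xi=0\text{ if }\sigma=0),\qquad
\eta_t=\frac{g\psi_t-\int g\psi_t\,dF}\rho,\qquad
Y(\varphi)=\frac{\nu_m(\varphi)}{\sqrt{2mL}}.
\]
Then $Z=\sigma Y(\xi)+\rho\max_{t\in T}Y(\eta_t)$ almost surely. The functions $\xi$ and $\eta_t$ are centered and uniformly bounded. By Lemma \ref{l1}(b) for $g$ and $g^2$, uniformly in $s,t\in T$,
\[
\int\eta_t^2\,dF\to1,\qquad\int\xi\eta_t\,dF\to0,\qquad
\int\eta_s\eta_t\,dF=\rho^{-2}\int g^2\psi_s\psi_t\,dF+o(1).
\]

Fix $0<\delta<b/3$ with $(\sigma+\rho)\delta<\eps$. Join two distinct points $s,t\in T$ when $|\int g^2\psi_s\psi_t\,dF|>\delta\rho^2/b$. By Step 1 this graph has degrees bounded by a constant $D$, so it has at least $\#T/(D+1)$ pairwise nonadjacent vertices. Among them choose a nonempty set $T'$ with
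\begin{equation}\label{size}
L^{-1}\log\#T'\longrightarrow\min\big((b-3\delta)^2,1-\kappa\big).
\end{equation}

Let $\lambda=\sqrt{2L/m}$, which tends to $0$, and let $\zeta_t=a\xi+b\eta_t$. For $t\in T'$, let $Q_t$ be the probability under which $X_1,\dots,X_m$ are independent with law $(1+\lambda\zeta_t)\,dF$. It is well defined far enough along the sequence. If $\varphi$ is bounded and centered under $F$, then under $Q_t$ the variable $Y(\varphi)$ has mean $\int\varphi\zeta_t\,dF$ and variance at most $\|\varphi\|_\infty^2/(2L)$. The next three facts hold uniformly in $t\in T'$.
\begin{enumerate}
\item[(i)] By Chebyshev's inequality, $Y(\xi)\to a$ and $Y(\eta_t)\to b$ in $Q_t$-probability.

\item[(ii)] For $s\in T'\setminus\{t\}$, the $Q_t$-mean of $Y(\eta_s)$ is at most $\delta+o(1)$, and the $Q_t$-variance of $\eta_s(X_1)$ is $1+o(1)$. Since $L=o(m)$, Bernstein's inequality gives, uniformly in $s$,
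\[
Q_t\big(Y(\eta_s)\ge b-\delta\big)\le\exp\big(-((b-2\delta)^2+o(1))L\big).
\]
By \eqref{size}, the sum of these probabilities over $s$ tends to $0$.

\item[(iii)] The log-likelihood ratio $\mathcal L_t=\sum_{j\le m}\log(1+\lambda\zeta_t(X_j))$ has $Q_t$-mean
\[
m\Big(\frac{\lambda^2}2\int\zeta_t^2\,dF+O(\lambda^3)\Big)=(a^2+b^2+o(1))L
\]
and $Q_t$-variance $O(m\lambda^2)=O(L)$. Hence $\mathcal L_t/L\to a^2+b^2$ in $Q_t$-probability.
\end{enumerate}
Let $E_t$ be the event on which
\[
Y(\xi)\ge a-\delta,\qquad Y(\eta_t)\ge b-\delta>Y(\eta_s)\ \text{ for all }s\in T'\setminus\{t\},\qquad
\mathcal L_t\le(a^2+b^2+\delta)L.
\]
By (i)--(iii), eventually $Q_t(E_t)\ge1/2$ for all $t\in T'$. Therefore
\[
\Pp(E_t)=\int_{E_t}e^{-\mathcal L_t}\,dQ_t\ge\tfrac12e^{-(a^2+b^2+\delta)L}.
\]
The events $E_t$ are disjoint, and $Z\ge\sigma a+\rho b-\eps$ on each of them. Summing over $T'$, using \eqref{size} and letting $\delta\downarrow0$, we obtain \eqref{core}.

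\medskip\noindent
\emph{Step 3: conclusion.} Let $\kappa>0$. By \eqref{dual} we can choose $a,b$ as in Step 2 with $a^2<\kappa$, $a^2+b^2<1$ and $\sigma a+\rho b\ge\gamma(\kappa;z,\alpha)-\eps/2$. The right side of \eqref{core} is then
\[
-\max(a^2,\ a^2+b^2-1+\kappa)>-\kappa .
\]
Applying \eqref{core} with $\eps/2$ proves (a).

Let $\kappa=0$. With $a=0$ and $b=1$, \eqref{core} gives $\Pp(Z\ge\rho-\eps)\ge e^{-o(L)}$. On the other hand, (T4) gives
\[
\Pp(|Z-\E Z|\ge x)\le2e^{-x^2L/B^2}.
\]
With $x=\eps$, these two bounds force $\E Z\ge\rho-2\eps$ eventually. As $\eps$ is arbitrary, $\liminf\E Z\ge\rho$. The same concentration bound now proves the rest of (b). \fin

\subsubsection*{Proof of Theorem \ref{t1}}
By Lemma \ref{l1}(a) and (b), almost surely and uniformly in $g\in\G$ and $h\in H_n$,
\begin{equation}\label{red}
\int W_hg\,dF_n-\int g\,dF=\frac1n\nu_n(gS_{1/h})+o(1).
\end{equation}

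\emph{Sufficiency.} If $\tau=0$, the right side is bounded in modulus by $\|F_n-F\|_\infty+o(1)$, which tends to $0$. Suppose instead that $\log N_n=o(n)$. Fix $M$ and split $g$ at $M$. Since $g\chi_{[0,M]}\in\G_M$, \eqref{up} gives, almost surely and uniformly,
\[
\frac1n|\nu_n(gS_{1/h})|\le O\big(\sqrt{\Lambda_n/n}\big)+B\big(2-F_n(M)-F(M)\big).
\]
Letting $n\to\infty$ and then $M\to\infty$ through the integers proves \eqref{cons}.

\emph{Necessity.} Suppose that $\tau>0$ and $\limsup n^{-1}\log N_n>0$. Let $g=g_{z,\alpha}$ with $F(z)>0$. The set $J_k$ is a union of $2^k$ sets, one for each sample size in the block. By the pigeonhole principle, there are $c>0$ and an infinite set $\mathcal M$ of sample sizes with the following property. For $n\in\mathcal M$, the set $\{1/h:h\in H_n\}$ contains a finite set $T_n$ of at least $e^{cn}$ points with distinct integer parts. Put
\[
Y_n=\frac1n\max_{t\in T_n}\nu_n(gS_t),\qquad y_n=\E Y_n\ge0 .
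\]

Assume that $y_n\to0$ along a subsequence of $\mathcal M$. Along it, put $L=ny_n+\sqrt n=o(n)$ and choose $T\subset T_n$ with $[e^L]$ elements. Lemma \ref{l4}(b), with $m=n$, gives for large $n$
\[
y_n\ge\rho\sqrt{L/n}>\rho\sqrt{y_n}.
\]
Hence $y_n>\rho^2$, a contradiction. So $\liminf_{n\in\mathcal M}y_n>0$.

By (T4), $\Pp(|Y_n-y_n|\ge x)\le2e^{-nx^2/(2B^2)}$. Thus $Y_n-y_n\to0$ almost surely along $\mathcal M$. Together with \eqref{red}, this proves the last assertion of the theorem. \fin

\subsubsection*{Proof of Theorem \ref{t2}}
Below, $g$ ranges over the functions $g_{z,\alpha}$ with $(z,\alpha)\in I$. By Lemma \ref{l2}, almost surely,
\begin{equation}\label{rep}
nD_n=\sup_{h\in H_n}\sup_g|\nu_n(gS_{1/h})|+o\big(\sqrt{n\log\log n}\big).
\end{equation}
If $\tau=0$, then $S\equiv1$. The upper bound in part 1 follows from Lemma \ref{l2}. The lower bound follows from the Hartman--Wintner law, applied along a sequence of points of $I$ at which $\sigma$ tends to its supremum.

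Now let $\tau>0$ and $\log N_n=o(n)$. By \eqref{lip}, $\Gamma$ is uniformly continuous and lies between two positive constants. In particular, the remainder in \eqref{rep} is negligible.

\medskip\noindent
\emph{Upper bound.} By Lemma \ref{l1}(b), as $t\to\infty$,
\begin{equation}\label{var}
\sd\big(g\cdot(\theta+\psi_t)\big)^2\longrightarrow\theta^2\sigma^2+\rho^2
\end{equation}
uniformly in $z>0$, $\alpha\ge0$ and $\theta\in[0,1]$. Write $gS_t=(1-\theta)g+g\cdot(\theta+\psi_t)$. Bound the first term by Lemma \ref{l2} and the second by \eqref{up}. Almost surely, uniformly in $g$, $\theta$ and $h\in H_n$,
\[
\frac{|\nu_n(gS_{1/h})|}{\sqrt{2n\Lambda_n}}\le(1-\theta)\sigma\sqrt{\kappa_n}+\sqrt{\theta^2\sigma^2+\rho^2}+o(1).
\]
Minimizing over $\theta$ and using \eqref{dual} shows that the upper limit in part 2 is at most $1$.

\medskip\noindent
\emph{Lower bound.} Fix $0<\eps<\Gamma(0)/3$ and an integer $p\ge2$. By \eqref{lip} there is a finite set $I_0\subset I$, consisting of points with $F(z)>0$, such that
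\[
\max_{I_0}\gamma(\kappa;\cdot)\ge\Gamma(\kappa)-\eps\qquad\text{for all }\kappa\in[0,1].
\]

Let $k$ run through the large multiples of $p$. Cut $[2^k,2^{k+1})$ into $2^p$ intervals of equal length. One of them, say $[n_k,n_k+2^{k-p})$, contributes at least $2^{-p}\#J_k$ elements to $J_k$. We can therefore choose a deterministic set $T_k$, with distinct integer parts, such that
\[
2^{-p}\#J_k\le\#T_k\le\#J_k,
\]
and such that each $t\in T_k$ satisfies $1/t\in H_{n(t)}$ for some $n(t)\in[n_k,n_k+2^{k-p})$. Put $r_k=2^{k-p+1}$, $m_k=n_k-r_k\ge2^{k-1}$, and
\[
Z_k=\max_{(z,\alpha)\in I_0}\ \max_{t\in T_k}\frac{(\nu_{n_k}-\nu_{r_k})(g_{z,\alpha}S_t)}{\sqrt{2m_kL_k}}.
\]
The variables $Z_k$ are independent, because $n_k<r_{k+p}$. We claim that for all large $k$,
\begin{equation}\label{claim}
\Pp\big(Z_k\ge\Gamma(\kappa_{2^k})-3\eps\big)\ge1/k.
\end{equation}

If not, \eqref{claim} fails along a subsequence on which $\kappa_{2^k}$ has a limit $\kappa$. On this subsequence $L_k^{-1}\log\#T_k\to1-\kappa$. Apply Lemma \ref{l4} to $(m_k,L_k,T_k)$, at a point of $I_0$ where $\gamma(\kappa;\cdot)\ge\Gamma(\kappa)-\eps$. If $\kappa=0$, the probability in \eqref{claim} tends to $1$. If $\kappa>0$, it is eventually at least $e^{-\kappa'L_k}$ for some $\kappa'<\kappa$. This exceeds $1/k$ for large $k$, since $L_k\sim\kappa^{-1}\log k$. Both cases give a contradiction, so \eqref{claim} holds.

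By the second Borel--Cantelli lemma, almost surely the event in \eqref{claim} occurs for infinitely many $k$. For such a $k$, take $g$ and $t$ attaining $Z_k$, and let $n=n(t)$. Since $gS_t\in\mathcal U_k$, we may apply \eqref{inc} with $c=2^{1-p}$, once with $p_k=0$ and once with $p_k=n_k$. For large $k$ this gives
\[
|\nu_{r_k}(gS_t)|+|(\nu_n-\nu_{n_k})(gS_t)|\le4(B+1)2^{-p/2}\sqrt{2^kL_k}.
\]
Hence
\[
\nu_n(gS_t)\ge\big(\Gamma(\kappa_{2^k})-3\eps\big)\sqrt{2m_kL_k}-4(B+1)2^{-p/2}\sqrt{nL_k}.
\]
Here $m_k/n\ge1-3\cdot2^{-p}$, $\Lambda_n/L_k\to1$ and $\kappa_n-\kappa_{2^k}\to0$. Divide by $\Gamma(\kappa_n)\sqrt{2n\Lambda_n}$ and use \eqref{rep}. Letting $\eps\downarrow0$ and $p\to\infty$ along sequences shows that the upper limit is at least $1$ almost surely. \fin

\subsubsection*{Proof of Corollary \ref{c1}}
Apply Theorem \ref{t2} with $I=(0,M]\times\{\alpha\}$. By \eqref{count}, $\Lambda_n\sim\min(\beta,1)\log n$ and $\kappa_n\to0$. Since $P(z,2\alpha)$ is nondecreasing in $z$, we have $\Gamma(\kappa_n)\to\Gamma(0)=\tau\sqrt{P(M,2\alpha)}$. By Lemma \ref{l1}(c), the bias is $O(h_n)=o(\sqrt{\log n/n})$. \fin

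\subsection{The uniform mean square consistency}

\subsubsection*{Proof of Theorem \ref{t3}}
For $g=g_{z,\alpha}$ we have $n\operatorname{Var}P_{n,h}(z,\alpha)=\sd(W_hg)^2$. By Lemma \ref{l1}(a) and uniform boundedness, this equals $\sd(gS_{1/h})^2+o(1)$ uniformly in $g$. Part 1 follows from \eqref{var} with $\theta=1$, which uses only Lemma \ref{l1}(b). The summands $W_hg(X_j)$ are independent, identically distributed and bounded by $B$, so part 2 follows from Lindeberg's theorem, or from Chebyshev's inequality if the limiting variance is zero. The supremum in part 3 is at most $B+1$ and tends to $0$ almost surely by Theorem \ref{t1}. Dominated convergence completes the proof. \fin

\end{document}
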